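# Online Anderson acceleration of coordinate descent can lose a factor of order √κ at every restart

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertrand and Massias proved an accelerated rate for Anderson extrapolation of forward–backward coordinate descent on quadratics. Their online bound loses a factor $\sqrt\kappa$ at each extrapolation, where $\kappa$ is the condition number of the Hessian, and they suggested that this loss comes from the proof. We show that it comes from the algorithm. Let $\rho$ bound the spectral radius of a sweep, and let $\zeta=(1-\sqrt{1-\rho})/(1+\sqrt{1-\rho})$. As $K\sqrt{1-\rho}\to\infty$, the worst-case convergence factor per cycle of $K$ sweeps, over all dimensions and starting points, is
$$(1+o(1))\,(\sqrt\kappa+1/\sqrt\kappa)\,\zeta^K,$$
uniformly in $\kappa>1$. The same holds for Hessians with unit diagonal if also $\kappa(1-\rho)\to0$. For every $K\ge4$ and $\rho\in(0,1)$, the method without a safeguard can diverge in dimension at most $2K+2$ once $\kappa$ is large. The main tool is an inverse theorem for the iteration matrices of coordinate descent.

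## 1 Introduction

Anderson extrapolation (Anderson, 1965) speeds up a fixed-point iteration by taking affine combinations of its iterates. For symmetric iteration matrices it achieves the Chebyshev rate (Golub and Varga, 1961; Scieur et al., 2016). The iteration matrix of cyclic coordinate descent is not symmetric. Bertrand and Massias (2021) observed that a forward pass followed by a backward pass gives a matrix similar to a symmetric one, and obtained the Chebyshev rate up to a factor $\sqrt{\kappa(H)}$, where $H$ is the Hessian. Their online method restarts every $K$ sweeps, and its bound pays this factor at each restart. In view of their experiments, they suspected an artefact of the analysis.

Existing results do not decide the question. Toth and Kelley (2015) and the sharp criteria of Lerman and Zhang (2026) concern maps that contract in the norm used to compute the weights, which rules out divergence. Krzysik et al. (2023) analyze the restarted method for $K=2$ and symmetric or skew-symmetric matrices. The cycling examples of Mai and Johansson (2020) and Quartz et al. (2026) are nonlinear.

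The closest lower bounds concern GMRES, which is closely tied to Anderson extrapolation (Walker and Ni, 2011). Its convergence curve can be prescribed for one run (Greenbaum et al., 1996), for finitely many restarts (Vecharynski and Langou, 2011), and in two inner products at once (Matalon and Spillane, 2025). These constructions choose the matrix freely. Here it must come from coordinate descent, both $\kappa(H)$ and the spectral radius are constrained, and the loss must recur forever.

This paper makes three contributions:

- We show that, on invariant subspaces, forward–backward sweeps have essentially no structure beyond what Bertrand and Massias use (Proposition 1).
- We determine the worst-case online factor, including its constant, as $K\sqrt{1-\rho}\to\infty$ (Proposition 2). For fixed $\rho$ and large $\kappa$, this locates the window needed for convergence to within one sweep (Corollary 3).
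- We give small quadratics on which the unguarded method diverges, including for the default window $K=5$ and for ordinary cyclic sweeps (Section 3).

**Notation.** Unmarked norms are Euclidean or spectral, and $\|x\|_H^2=x^\top Hx$. The Chebyshev polynomial of degree $K$ is $C_K$. The set $\mathcal P_K$ consists of the real polynomials $Q$ of degree at most $K$ with $Q(0)=0$ and $Q(1)=1$. For $\rho\in(0,1)$ and $\kappa\ge1$,
$$\delta=1-\rho,\qquad \zeta=\frac{1-\sqrt\delta}{1+\sqrt\delta},\qquad \chi(\kappa)=\frac{\sqrt\kappa+1/\sqrt\kappa}{2}.$$

## 2 Worst-case analysis of Anderson extrapolation

### 2.1 Background

We minimize $\frac12x^\top Hx$ with $H\succ0$; a linear term would only translate the iterates. Write $H=D+L+L^\top$, with $D$ diagonal and $L$ strictly lower triangular. A *pseudo-symmetric sweep* minimizes exactly along the coordinates $1,\dots,p$ and then $p,\dots,1$. This is the symmetric Gauss–Seidel iteration, with matrix
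$$T=I-M^{-1}H,\qquad M=(D+L)D^{-1}(D+L)^\top=H+LD^{-1}L^\top .$$
Thus $T$ is self-adjoint for the inner products of $H$ and of $M$, and its spectrum lies in $[0,1)$.

Online extrapolation with window $K\ge2$ is Algorithm 2 of Bertrand and Massias (2021). One *cycle* starts at $x_n$, performs $K$ sweeps, and forms $U=[r_n,Tr_n,\dots,T^{K-1}r_n]$, where $r_n=(T-I)x_n$. It then sets
$$c\in\operatorname*{argmin}_{\sum c_i=1}\|Uc\|,\qquad x_{n+1}=\sum_{i=1}^Kc_iT^ix_n .$$
Put $z_{n+1}=Uc$, so that $r_{n+1}=Tz_{n+1}$. Whenever $r_n=Tz_n$, and in particular for all $n\ge1$,
$$z_{n+1}\text{ is the shortest vector of }\{Q(T)z_n:Q\in\mathcal P_K\}.\tag{1}$$

The worst-case factor per cycle is
$$R_K(\kappa,\rho)=\sup\ \limsup_{n\to\infty}\|x_n\|^{1/n},$$
where the supremum is over all dimensions, all $H$ with $\kappa(H)\le\kappa$ and $\rho(T)\le\rho$, and all $x_0$. We write $R^{\rm unit}_K$ when $H$ must also have unit diagonal, as in least squares with normalized features. Proposition 3 of Bertrand and Massias states the factor
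$$\sqrt\kappa\,\frac{2\zeta^{K-1}}{1+\zeta^{2(K-1)}}.\tag{2}$$

### 2.2 Iteration matrices of coordinate descent

Let $\Lambda=\operatorname{diag}(t_1,\dots,t_m)$ with $t_i\in(0,1)$, and let $G\succ0$ be $m\times m$. We say that $H$ *realizes* $(\Lambda,G)$ if $\rho(T)=\max_it_i$ and some matrix $W$ satisfies
$$TW=W\Lambda,\qquad W^\top W=G .$$
On the range of $W$, iteration (1) is then the same iteration for $\Lambda$ and the norm $\|\cdot\|_G$.

**Proposition 1 (Realization).** *Let $(\Lambda,G)$ be as above and let $\eta>0$.*

*(a) Some $H$ with $\kappa(H)\le\kappa(G)+\eta$ realizes $(\Lambda,G)$, with $W^\top HW=I$.*

*(b) Suppose that the spectrum of $G$ lies in $[g_-,g_+]$, where $0<g_-\le1\le g_+$, and that*
$$(v^\top Gv-\|v\|^2)^2<4\,(v^\top Gv)\sum_i\frac{t_iv_i^2}{1-t_i}\qquad\text{for all }v\neq0.\tag{3}$$
*Then some $H$ with unit diagonal and $\kappa(H)\le g_+/g_-+\eta$ realizes $(\Lambda,G)$, with $W^\top HW=I$.*

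*(c) Some $H$ of size $2m$ with $\kappa(H)\le8\kappa(G)/(1-\max_it_i)$ realizes $(\Lambda,G)$. This also holds with $T$ replaced by the matrix of one cyclic pass.*

The proof is in Appendix A. The dimensions in (a) and (b) are finite but very large. The non-strict form of (3) is necessary in (b): for $x=Wv$, it is the Cauchy–Schwarz inequality for $x$ and $L^\top x$.

### 2.3 The rate of online extrapolation

**Proposition 2 (Worst-case online factor).** *Let $K\ge2$, $\kappa>1$ and $\rho\in(0,1)$.*

*(a) We always have*
$$R_K(\kappa,\rho)\le(1+1/K)(\sqrt\kappa+1/\sqrt\kappa)\,\zeta^K .$$

*For every $\eta>0$ there is $c>0$, depending only on $\eta$, such that the following hold.*

*(b) If $K\sqrt{1-\rho}\ge1/c$, then*
$$R_K(\kappa,\rho)\ge(1-\eta)(\sqrt\kappa+1/\sqrt\kappa)\,\zeta^K .$$

*(c) If in addition $\kappa(1-\rho)\le c$, the same lower bound holds for $R_K^{\rm unit}(\kappa,\rho)$.*

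The proof is in Appendix B. The condition in (b) describes the regime in which the Chebyshev factor $\zeta^K$ is small because the window is long. In that regime (2) can be multiplied by $(1+1/\kappa)\zeta/2$, and asymptotically by nothing smaller. For large $\kappa$ and $\rho$ near 1, only a factor 2 can be gained.

**Corollary 3 (Critical window).** *Fix $\rho\in(0,1)$ and $\eta>0$, and let*
$$K_*=\frac{\ln\kappa}{2\ln(1/\zeta)}.$$
*For all sufficiently large $\kappa$, we have $R_K(\kappa,\rho)<1$ for every $K\ge K_*+\eta$, and $R_K(\kappa,\rho)>1$ for every $K$ with $4\le K\le K_*-\eta$.*

The proof is in Appendix C. Normalizing the features does not remove the threshold. Let $\kappa\to\infty$ with $\kappa(1-\rho)\to0$, so that $K_*\sim\ln\kappa/(4\sqrt{1-\rho})$. By Proposition 2(c), $R_K^{\rm unit}\to\infty$ for $K=\lfloor\theta K_*\rfloor$ and any fixed $\theta\in(0,1)$.

**Remark.** The proof of Proposition 2(a) also works with $\kappa(M)$ in place of $\kappa(H)$. For unit diagonal, $x^\top(I+L)x\ge\|x\|^2/2$ gives $M\succeq I/4$, hence $\kappa(M)\le4\|I+L\|^2$. This bound does not involve the smallest eigenvalue of $H$. Many nearly singular problems therefore behave much better than (2) suggests, which is consistent with the experiments of Bertrand and Massias.

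### 2.4 The objective check and offline extrapolation

The practical algorithm of Bertrand and Massias keeps an extrapolated point only if its objective value is at most that of the last ordinary iterate. This prevents divergence, but the loss of $\sqrt\kappa$ persists until almost all the acceleration is gone.

**Proposition 4 (Objective check).** *Fix $0<\rho'<\rho<1$ and $\eta>0$. For all sufficiently large $K$, and all $\kappa>1$ with $(\sqrt\kappa+1/\sqrt\kappa)\zeta^K\le(\rho')^K$, the lower bound of Proposition 2(b) holds for pseudo-symmetric sweeps with the objective check.*

For offline extrapolation, the proof of Bertrand and Massias bounds the minimized residual $\|Uc\|$. Its worst case can be computed exactly.

**Proposition 5 (Offline residual).** *Let $U$ have $k\ge2$ columns, let $\kappa>1$ and $\rho\in(0,1)$, and put $a=\min(1,\sqrt\kappa\,\zeta^{k-1})$. Over all dimensions, all $H$ with $\kappa(H)\le\kappa$ and $\rho(T)\le\rho$, and all $x_0\ne0$,*
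$$\sup\ \min_{\sum c_i=1}\frac{\|Uc\|}{\|r_0\|}=\frac{2a}{1+a^2}.$$

Both proofs are in Appendix C.

## 3 Examples in small dimension

Divergence needs neither a large dimension nor a slow base iteration.

**Proposition 6 (Fixed window).** *Fix $K\ge4$ and $\rho\in(0,1)$. There is $c>0$ such that, for every sufficiently large $\kappa$, some $H$ of size at most $2K+2$ has $\kappa(H)\le\kappa$, $\rho(T)\le\rho$, and a starting point $x_0\neq0$ from which unguarded online extrapolation gives*
$$\|x_n\|=(c\sqrt\kappa)^n\|x_0\|\qquad\text{for all }n .$$
*The same holds for cyclic coordinate descent.*

The proof is in Appendix C. Its starting points are specially chosen. For $K=2$, the following example diverges from an open set. Take
$$H=\begin{pmatrix}1&1&0\\1&2&20\\0&20&600\end{pmatrix}.$$
The range of $T$ is the plane of vectors $(-v_1,v_1,v_2)$. In the coordinates $(v_1,v_2)$,
$$T=\begin{pmatrix}2/3&-10/3\\-1/60&1/3\end{pmatrix},\qquad T-T^2=\tfrac16I,\qquad\rho(T)\approx0.79 .$$
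The set in (1) is therefore the line $Tz_n+\mathbb Rz_n$, and $z_{n+1}$ is the component of $Tz_n$ orthogonal to $z_n$.

Write $T$ in an orthonormal basis of the plane whose first vector is parallel to $z_0$. Two cycles multiply $z_0$ by the product of the off-diagonal entries. The trace is 1 and the determinant is $1/6$, so this product is $h(1-h)-1/6$, where $h=z_0^\top Tz_0/\|z_0\|^2$.

The start $x_0=(-230,230,-11)$ has $z_0$ parallel to $(-1,1,-1)$, so $h=167/60$ and
$$x_{2n}=\left(-\frac{18469}{3600}\right)^nx_0\approx(-5.13)^n\,x_0 .$$
The inequality $h(1-h)-1/6<-1$ is an open condition. The first cycle maps a neighborhood of $x_0$ continuously into the plane, so every start near $x_0$ diverges.

**Conclusion.** The factor $\sqrt\kappa$ is paid at every restart in the worst case, and for large $\kappa$ the unguarded method needs a window that grows like $\ln\kappa$ to be safe. Three questions remain open: the exact factor for short windows, the smallest dimension in which the constant of Proposition 2 is approached, and the sharp factor for unit diagonal when $\kappa(1-\rho)$ is not small.

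## References

- D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 1965.
- Q. Bertrand and M. Massias. Anderson acceleration of coordinate descent. *AISTATS*, 2021. arXiv:2011.10065.
- A. Beurling. *Collected Works*, vol. 2. Birkhäuser, 1989.
- V. Faber, J. Liesen and P. Tichý. Characterization of worst-case GMRES. arXiv:1302.5535, 2013.
- I. Gohberg, P. Lancaster and L. Rodman. *Matrix Polynomials*. Academic Press, 1982.
- G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.*, 1961.
- A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 1979.
- A. Greenbaum, V. Pták and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 1996.
- J. H. Hedlund. Limits of nilpotent and quasinilpotent operators. *Michigan Math. J.*, 1972.
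- O. A. Krzysik, H. De Sterck and A. Smith. Asymptotic convergence of restarted Anderson acceleration for certain normal linear systems. arXiv:2312.04776, 2023.
- G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
- V. V. Mai and M. Johansson. Anderson acceleration of proximal gradient methods. *ICML*, 2020.
- P. Matalon and N. Spillane. Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES. arXiv:2506.17193, 2025.
- P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.
- T. Quartz, J. Liu and H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.
- D. Scieur, A. d'Aspremont and F. Bach. Regularized nonlinear acceleration. *NeurIPS*, 2016.
- A. Toth and C. T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.*, 2015.
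- E. Vecharynski and J. Langou. Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles. *Numer. Linear Algebra Appl.*, 2011.
- H. F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.*, 2011.

## Appendix A. Proof of Proposition 1

We first solve the problem without requiring $L$ to be triangular, and then restore triangularity with the next lemma. Approximation of self-adjoint operators by nilpotent ones is classical (Hedlund, 1972). The related unboundedness of triangular truncation underlies the Gauss–Seidel examples of Oswald (1994).

**Lemma 7.** *For every $\nu>0$ there are a real strictly lower triangular $N$, a symmetric $X$ and a unit vector $u$ such that $0\preceq X\preceq I$, $Xu=u$, $u^\top Nu=1$ and $\|N-X\|\le\nu$.*

*Proof.* Let $\varphi(w)=1-(1-w)^a$ with $a>0$ small. This function is continuous on the closed unit disc, has real Taylor coefficients, and satisfies $\varphi(0)=0$ and $\varphi(1)=1$. On the unit circle,
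$$1-2^a\le\operatorname{Re}\varphi\le1,\qquad|\operatorname{Im}\varphi|\le2^a\sin(a\pi/2).$$
Its finite Toeplitz matrices are strictly lower triangular, with skew part of norm $O(a)$. Their symmetric parts have spectrum in $[1-2^a,1]$, and the largest eigenvalue tends to 1 with the size.

Take a large such matrix and divide it by that eigenvalue to obtain $N$. Let $X$ be the positive part of $(N+N^\top)/2$, and let $u$ be a top eigenvector. ∎

**A parametrization.** For any real $Z$ with $\|Z\|<1$, put
$$\mathcal H(Z)=(I+Z)^{-1}+(I+Z^\top)^{-1}-I=(I+Z)^{-1}(I-ZZ^\top)(I+Z^\top)^{-1}\succ0 .$$
If $Z$ is strictly lower triangular, then $H=\mathcal H(Z)$ has unit diagonal and $I+L=(I+Z)^{-1}$. Hence
$$T=(I+Z^\top)ZZ^\top(I+Z^\top)^{-1}.$$
Suppose that $Y^\top Y=I$ and $ZZ^\top Y=Y\Lambda$. Then $W=(I+Z^\top)Y(I-\Lambda)^{-1/2}$ satisfies $TW=W\Lambda$ and $W^\top HW=I$. It satisfies $W^\top W=G$ exactly when
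$$Y^\top(Z+Z^\top)Y=F,\qquad F:=(I-\Lambda)^{1/2}G(I-\Lambda)^{1/2}-I-\Lambda.\tag{4}$$

**Proof of (b).** Write $\rho=\max_it_i$.

*Step 1: a solution that is not triangular.* For $v\ne0$, let $y=(I-\Lambda)^{-1/2}v$ and $h=\sum_it_iv_i^2/(1-t_i)$. For real $\xi$,
$$y^\top(\xi^2I+\xi F+\Lambda)y=(\|v\|^2+h)\xi^2+(v^\top Gv-\|v\|^2-2h)\xi+h .$$
The discriminant is $(v^\top Gv-\|v\|^2)^2-4h\,v^\top Gv$, which is negative by (3). So for small $\varepsilon>0$, the matrix $\xi^2I+\xi F+\Lambda-\varepsilon(I-\Lambda)$ is positive definite for all real $\xi$.

A monic Hermitian quadratic matrix polynomial that is positive semidefinite on $\mathbb R$ factors as $(\xi I+Z_0)(\xi I+Z_0^*)$ for some complex $Z_0$ (Gohberg et al., 1982, Ch. 12). Replace $Z_0$ by its real $2m\times2m$ representation. Then
$$Z_0+Z_0^\top=F\oplus F,\qquad I-Z_0Z_0^\top=(1+\varepsilon)(I-\Lambda\oplus\Lambda).$$
It follows that $(I+Z_0)(I+Z_0^\top)$ consists of two copies of $(I-\Lambda)^{1/2}(G-\varepsilon I)(I-\Lambda)^{1/2}$. The eigenvalues of $\mathcal H(Z_0)$ are therefore $(1+\varepsilon)/(g-\varepsilon)$, where $g$ runs through the eigenvalues of $G$.

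*Step 2: a path to zero.* Let $L_0=(I+Z_0)^{-1}-I$ and $Z(\xi)=(I+\xi L_0)^{-1}-I$ for $\xi\in[0,1]$. The inverse exists because $I+\xi L_0$ has symmetric part at least $I/2$.

For $0\le b<1$, the bound $\|(I+L)^{-1}-I\|\le b$ is equivalent to
$$(1-b^2)LL^\top\preceq b^2(I+L+L^\top).$$
This condition is convex in $L$ and holds at $L=0$. Thus $\|Z(\xi)\|\le\|Z_0\|$. Moreover, $\mathcal H(Z(\xi))=(1-\xi)I+\xi\mathcal H(Z_0)$.

*Step 3: triangularity.* Take $N,X,u$ from Lemma 7. Below, $\nu\to0$ with $\varepsilon$ fixed, and the constants do not depend on the size of $N$. Set
$$Z_*=(I+X\otimes L_0)^{-1}-I,\qquad Z_1=(I+N\otimes L_0)^{-1}-I+N\otimes\Delta .$$
Here $\Delta$ is chosen so that $(u\otimes I)^\top Z_1(u\otimes I)=Z_0$, which is possible because $u^\top Nu=1$.

The matrix $Z_*$ is orthogonally similar to a direct sum of matrices $Z(\xi)$, and its summand on $u\otimes\mathbb R^{2m}$ is $Z_0$. Hence $\Delta=O(\nu)$ and $Z_1=Z_*+O(\nu)$. The matrix $Z_1$ is strictly block lower triangular.

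*Step 4: exact eigenvectors.* Define $\Sigma$ by $I-\Sigma=(I-Z_*Z_*^\top)/(1+\varepsilon)$. Then $\|\Sigma\|=\rho$, and $\Sigma$ acts as $\Lambda\oplus\Lambda$ on $u\otimes\mathbb R^{2m}$. Also
$$\varepsilon(1-\rho)I\preceq\Sigma-Z_*Z_*^\top\preceq\varepsilon I .$$
For small $\nu$ we can therefore write $\Sigma-Z_1Z_1^\top=EE^\top$, with $E$ square and $\|E\|\le\sqrt{2\varepsilon}$. Let $J$ consist of the first $m$ columns of $I_{2m}$, and put
$$Z=\begin{pmatrix}0&0\\E&Z_1\end{pmatrix},\qquad Y=\begin{pmatrix}0\\u\otimes J\end{pmatrix}.$$
Then $Z$ is strictly lower triangular, $ZZ^\top=0\oplus\Sigma$, $ZZ^\top Y=Y\Lambda$, and (4) holds. So $\mathcal H(Z)$ realizes $(\Lambda,G)$ exactly.

For $\nu$ small enough, $Z$ is within $O(\sqrt\varepsilon)$ of $0\oplus Z_*$. Both lie in the ball of radius $\sqrt\rho$, on which $\mathcal H$ is Lipschitz with constant $2/(1-\sqrt\rho)^2$. By Steps 1 and 2, the spectrum of $\mathcal H(Z)$ lies within $O(\sqrt\varepsilon)$ of $[1/g_+,1/g_-]$. Taking $\varepsilon$ small proves (b). ∎

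**Rescaling.** Suppose that the coordinates are split into consecutive blocks and that the diagonal blocks of $\hat H$ are identities. Let $\Omega\succ0$ be block diagonal. Diagonalizing each block gives $\Omega^{-1}=BB^\top$, with $B$ block diagonal and $B^\top B$ diagonal.

Set $H=B^\top\hat HB$. For both $H$ and $\hat H$, coordinates in the same block do not interact, so a sweep performs exact block minimizations. Hence $T=B^{-1}\hat TB$. If $\hat T\hat W=\hat W\Lambda$, then $W=B^{-1}\hat W$ satisfies $TW=W\Lambda$ and
$$W^\top W=\hat W^\top\Omega\hat W,\qquad W^\top HW=\hat W^\top\hat H\hat W,\qquad\kappa(H)\le\kappa(\hat H)\kappa(\Omega).\tag{5}$$

**Proof of (a).** The pair $(\Lambda,I)$ satisfies (3). The construction above realizes it by a matrix $\hat H$ with identity diagonal blocks and $\kappa(\hat H)=1+O(\sqrt\varepsilon)$. Split $\hat W$ into $W_0$ and $W_1$ according to the two block rows of $Z$. Then
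$$W_1=u\otimes V+O(\nu),\qquad V=(I+Z_0^\top)J(I-\Lambda)^{-1/2}.$$
Step 1 gives $V^\top V=(1-\varepsilon)I$. Since $\hat W^\top\hat W=I$, we get $W_0^\top W_0=\varepsilon I+O(\nu)$.

Choose $\Omega_1$ with spectrum in $[\lambda_{\min}(G),\lambda_{\max}(G)]$ and $V^\top\Omega_1V=(1-\varepsilon)G$. The remainder $G-W_1^\top(I\otimes\Omega_1)W_1$ equals $\varepsilon G+O(\nu)$. It can therefore be written exactly as $W_0^\top\Omega_0W_0$, with the spectrum of $\Omega_0$ within $O(\nu)$ of the same interval. Apply (5) with $\Omega=\Omega_0\oplus(I\otimes\Omega_1)$. ∎

**Proof of (c).** With $g=\lambda_{\min}(G)$, apply (5) to
$$\hat H=\begin{pmatrix}I&-\Lambda^{1/2}\\-\Lambda^{1/2}&I\end{pmatrix},\qquad\hat W=\begin{pmatrix}\Lambda^{1/2}\\I\end{pmatrix},\qquad\Omega=\tfrac g2I\oplus\left(G-\tfrac g2\Lambda\right).$$
Here $\hat T\hat W=\hat W\Lambda$, the other eigenvalues of $\hat T$ vanish, and $\hat W^\top\Omega\hat W=G$. Also $\kappa(\hat H)\le4/(1-\rho)$ and $\kappa(\Omega)\le2\kappa(G)$.

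On the range of $W$, the first block is already optimal. A sweep thus coincides there with a cyclic pass that starts at the second block, and this pass maps the whole space into that range. Swapping the blocks gives the cyclic statement. ∎

## Appendix B. Proof of Proposition 2

We write $\chi=\chi(\kappa)$ and $\|P\|_\infty=\max_{[0,\rho]}|P|$.

### B.1 Upper bound

Let $z\ne0$ be the shortest vector of an affine set containing $y$. Then
$$\|z\|^2=z^\top y\le\|z\|_{H^{-1}}\|y\|_H .$$
The Kantorovich inequality states that $\|z\|_H\|z\|_{H^{-1}}\le\chi\|z\|^2$. Together they give $\|z\|_H\le\chi\|y\|_H$. By (1),
$$\|z_{n+1}\|_H\le\chi\|Q\|_\infty\|z_n\|_H\qquad\text{for all }Q\in\mathcal P_K,\ n\ge1 .$$

Let $Q^\star\in\mathcal P_K$ be proportional to $C_K(2b^2t/\rho+1-2b^2)$, where $b=\cos(\pi/4K)$. This polynomial vanishes at 0 because $1-2b^2=-\cos(\pi/2K)$. Its argument stays in $[-1,1]$ for $t\in[0,\rho]$. With $h=b\sqrt{\delta/\rho}$, its value at 1 is
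$$C_K(1+2h^2)\ge\tfrac12\left(h+\sqrt{1+h^2}\right)^{2K}\ge\tfrac12b^{2K}\zeta^{-K}.$$
For $K\ge2$ we have $b^{2K}\ge1-\pi^2/(16K)\ge(1+1/K)^{-1}$. Hence
$$\|Q^\star\|_\infty\le2(1+1/K)\zeta^K.\tag{6}$$
Since $x_n=(T-I)^{-1}Tz_n$, this proves (a). ∎

### B.2 Orbits of period two

Residual directions of period two are familiar from worst-case GMRES (Faber et al., 2013) and from restarted Anderson acceleration (Krzysik et al., 2023). Starting vectors built from Lagrange weights go back to Greenbaum (1979). We combine these devices with a choice of inner product.

A *certificate with factor $\lambda>0$* consists of distinct nodes $t_i\in(0,\rho]$, signs $\sigma_i=\pm1$ and nonzero weights $d_i$ such that:

1. Some $Q\in\mathcal P_K$ has $Q(t_i)=\lambda\sigma_i$ for all $i$.
2. $\sum_id_iP(t_i)=P(1)$ whenever $\deg P\le K$ and $P(0)=0$.

The signs split the nodes into two *classes*. The *mass* of a set of nodes is the sum of its $|d_i|$. The *cosine* of a nonempty class is the sum of its $\sigma_id_i$, divided by its mass. Put
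$$\Lambda=\operatorname{diag}(t_i),\qquad S=\operatorname{diag}(\sigma_i),\qquad z_i=\sqrt{|d_i|},\qquad y_i=\sigma_id_i/z_i .$$

**Lemma 8.** *(i) Suppose that $G\succ0$ commutes with $S$ and that $Gz=\beta y$ for some $\beta>0$. Then every $H$ realizing $(\Lambda,G)$ has an orbit with $\|x_n\|=\lambda^n\|x_0\|\ne0$.*

*(ii) If the cosines are at least $1/\chi(\gamma^2)$, with $\gamma\ge1$, there is such a $G$ with spectrum in $[1/\gamma,\gamma]$.*

*Proof.* (i) We have $Q(\Lambda)z=\lambda Sz$. If $\deg P\le K$ and $P(0)=P(1)=0$, then
$$(P(\Lambda)z)^\top GSz=\beta\sum_id_iP(t_i)=0 .$$
These are the optimality conditions for (1), so one cycle maps $z$ to $\lambda Sz$. Since $S$ is a $G$-isometry commuting with $\Lambda$, the same polynomial is optimal in every cycle. The orbit is
$$x_n=\lambda^nWS^n(\Lambda-I)^{-1}\Lambda z.\tag{7}$$

(ii) Work within one class. The restrictions of $z$ and $y$ have equal length, and the cosine of their angle is the cosine of the class. Write it as $\sin2\theta$ with $0<\theta\le\pi/4$. If $\theta=\pi/4$, take $G=I$ on this class.

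Otherwise, in a suitable orthonormal basis of their plane, the two vectors are the same multiple of $(\cos\theta,\sin\theta)$ and $(\sin\theta,\cos\theta)$. Take $G=\operatorname{diag}(\tan\theta,\cot\theta)$ on the plane, and the identity on its complement. Then $Gz=y$. Finally, $\chi(\cot^2\theta)=1/\sin2\theta$ gives $\cot\theta\le\gamma$. ∎

By Proposition 1(a), a certificate whose cosines strictly exceed $1/\chi$ proves $R_K(\kappa,\rho)\ge\lambda$.

### B.3 Lower bound

It suffices to consider a sequence of parameters with $K\sqrt\delta\to\infty$ along which $\chi\to\chi_\infty\in[1,\infty]$, and to show that $\liminf R_K/(2\chi\zeta^K)\ge1$. All limits below refer to this sequence. Note that $K\to\infty$ and $\zeta^K\le e^{-2K\sqrt\delta}\to0$.

**Chebyshev weights.** Let $t(s)=\rho\cos^2(\pi s/2K)$. Define $w_0,\dots,w_K$ by $P(1)=\sum_iw_iP(t(i))$ for $\deg P\le K$. By the barycentric formula, $w_i$ is a positive constant times $(-1)^i/(1-t(i))$, halved for $i=0$ and $i=K$. Testing with $P(t)=C_K(2t/\rho-1)$ gives
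$$A:=\sum_i|w_i|=\tfrac12(\zeta^{-K}+\zeta^K).$$
The target factor is therefore $(1+o(1))\chi/A$.

We have $1-t(i)=\delta+\rho\sin^2(\pi i/2K)$, which is at most $4\delta$ for $i\le K\sqrt\delta$. Comparing with these terms yields
$$\frac{|w_i|}A\le\frac{8\sqrt\delta}{K(1-t(i))}\le\min\left(\frac8{K\sqrt\delta},\frac{8K\sqrt\delta}{\rho\,i^2}\right).\tag{8}$$
In particular $\max_i|w_i|=o(A)$. Since $|w_i|$ decreases for $i\ge1$, each residue class modulo 12 has mass $(1/12+o(1))A$.

**Case $\chi_\infty=1$.** Use the nodes $t(i)$ for $i<K$, with $d_i=w_i$. Because $t(K)=0$, interpolation shows that any signs with $\sum\sigma_id_i>0$ give a certificate with $\lambda=1/\sum\sigma_id_i$. The signs $(-1)^i$ give cosines equal to 1 and $\lambda\ge1/A$, as required.

For the other two cases, fix $a\in(1,\chi_\infty)$. We construct certificates with the following properties.

- **(C1)** The factor is $\lambda=(1+o(1))\chi/(aA)$. Each class has mass $(1/2+o(1))A$ and cosine $(a+o(1))/\chi$.
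- **(C2)** Up to an error $o(A)$ in $\ell^1$, the weights are the $w_i$, with $w_i$ placed at a point $t(s)$ such that $|s-i|\le1/2$.

Letting $a\downarrow1$ in (C1) then proves (b). Property (C2) is used later.

**Case $1<\chi_\infty<\infty$.** Keep the same nodes and weights. Start from the signs $(-1)^i$. Flip them on a set of even indices and on a set of odd indices, each of mass $(1-a/\chi)A/4+o(A)$. Such sets exist because $\max_i|w_i|=o(A)$. Each class now has mass $A/2+o(A)$ and signed sum $aA/(2\chi)+o(A)$. This gives (C1) and (C2).

**Case $\chi_\infty=\infty$.** The required cancellation is now too fine for a choice of signs alone, so we also move the nodes. Set $\lambda=\chi/(aA)$.

*Step 1: a sign pattern.* Let
$$f(s)=\tfrac13\left[\left(4\cos\tfrac{\pi s}3-1\right)\cos\tfrac{\pi s}2-\left(4\cos\tfrac{\pi s}3+1\right)\sin\tfrac{\pi s}2\right].$$
Its frequencies are at most $5\pi/6$, and $f(s+6)=-f(s)$. Direct evaluation gives:

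| $s$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $f$ | $1$ | $-1$ | $1$ | $-1$ | $-1$ | $-1$ |
| $3f'/\pi$ | $-\frac52$ | $\frac2{\sqrt3}-\frac12$ | $\frac2{\sqrt3}-\frac12$ | $-\frac52$ | $\frac2{\sqrt3}+\frac12$ | $-\frac2{\sqrt3}-\frac12$ |

Thus $f^2-1$ changes sign at every integer. It is decreasing at both 0 and 1, so it also changes sign at some $s_0\in(0,1)$. It therefore changes sign at every point of $\mathcal Z=\mathbb Z\cup(s_0+6\mathbb Z)$, a set of density $7/6$.

*Step 2: the polynomial.* Extend $f|_{[0,K]}$ to an even $2K$-periodic function. Convolve it with a fixed even real Schwartz function whose Fourier transform equals 1 on $[-5\pi/6,5\pi/6]$ and vanishes outside $[-0.9\pi,0.9\pi]$. The result is a cosine polynomial in $\pi s/K$, so it equals $q_1(t(s))$ with $\deg q_1\le0.9K$. This convolution leaves $f$ itself unchanged. Hence, on $[0,K]$,
$$|q_1(t(s))-f(s)|\le C\,(1+\min(s,K-s))^{-2}\tag{9}$$
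with an absolute constant $C$.

Let $j=\lfloor K/2\rfloor$ and $\phi=\pi(K-s)/2K$. Subtract $q_1(0)$ times the normalized Fejér kernel $(\sin j\phi/(j\sin\phi))^2$. This gives a polynomial $q_2$ of degree at most $0.9K$ with $q_2(0)=0$. It still satisfies (9), with a larger $C$.

Chebyshev's growth bound gives $|q_2(1)|\le\|q_2\|_\infty\zeta^{-0.9K}=o(A)$. Also $1/\lambda=o(A)$. By (6), the polynomial
$$q=q_2+(1/\lambda-q_2(1))\,Q^\star$$
satisfies $\|q-q_2\|_\infty=o(1)$, and $\lambda q\in\mathcal P_K$.

Let $\mathcal E=\{s\in[0,K]:|q(t(s))|=1\}$. This set is finite and does not contain $K$. By (9), periodicity and the intermediate value theorem:

> (∗) For each $\nu>0$ there is $b$ such that, eventually along the sequence, every $s\in\mathcal Z\cap[b,K-b]$ lies within $\nu$ of some $s'\in\mathcal E$ with $q(t(s'))=f(s)$.

*Step 3: a sampling inequality.* We claim that there is a constant $B$ such that, eventually,
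$$\|P\|_\infty\le B\max_{s\in\mathcal E}|P(t(s))|\qquad\text{whenever }\deg P\le K.\tag{10}$$
We use the weak-limit argument of Beurling (1989). If the claim fails, then along a subsequence there are polynomials $P$ with $\|P\|_\infty=1$ whose maximum on $t(\mathcal E)$ tends to 0. Choose $s_*\in[0,K]$ with $|P(t(s_*))|=1$.

The functions $s\mapsto P(t(s_*+s))$ are trigonometric polynomials with frequencies at most $\pi$, bounded by 1 on $\mathbb R$. They are therefore bounded by $e^{\pi|\operatorname{Im}s|}$ on $\mathbb C$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $g$ with the same bound and $|g(0)|=1$.

Apply (∗) with $\nu=\min(s_0,1-s_0)/3$, so that the resulting points of $\mathcal E$ are $\nu$-separated. The function $P(t(s))$ is even about 0 and about $K$, so it is also small at their mirror images. It follows that $g$ has at least $7v/3-C'$ distinct zeros in $[-v,v]$ for every $v>0$, with $C'$ independent of $v$.

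Let $n(v)$ count the zeros of $g$ in $|s|\le v$. Jensen's formula gives
$$\tfrac73V-O(\ln V)\le\int_0^V\frac{n(v)}v\,dv\le\frac1{2\pi}\int_0^{2\pi}\pi V|\sin\theta|\,d\theta=2V .$$
This is false for large $V$, which proves (10).

*Step 4: the weights.* In (∗), let $\nu\to0$ slowly enough that $b\max_i|w_i|=o(A)$. For each integer $i\in[b,K-b]$, let $i'\in\mathcal E$ be the associated point. Bernstein's inequality gives $|P(t(i))-P(t(i'))|\le\pi\nu\|P\|_\infty$. Hence the functional
$$P\longmapsto P(1)-P(0)-\sum_{b\le i\le K-b}w_iP(t(i'))$$
has norm at most $1+\pi\nu A+(2b+2)\max_i|w_i|=o(A)$ on polynomials of degree at most $K$.

By (10) and the Hahn–Banach theorem, this functional is represented by weights on $t(\mathcal E)$ of $\ell^1$ norm $o(A)$. Add them to the moved weights and discard any node of weight zero. We obtain (C2), together with
$$\sum_id_iP(t_i)=P(1)-P(0)\qquad\text{for }\deg P\le K.\tag{11}$$

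With $\sigma_i=q(t_i)$ and $Q=\lambda q$, this is a certificate. Taking $P=1$ and $P=q$ in (11) shows that each class has signed sum exactly $1/(2\lambda)$. Each value $\pm1$ of $f(i)$ occurs on six residue classes modulo 12, so each class has mass $(1/2+o(1))A$. This gives (C1) and completes the proof of (b). ∎

### B.4 Unit diagonal

Assume also that $\kappa\delta\to0$, so that $\rho\to1$. If $\chi_\infty=1$, our certificate has $G=I$, and Proposition 1(b) applies directly.

Otherwise, take $G$ from Lemma 8(ii) and let $\gamma$ be its largest eigenvalue. By (C1), eventually $\gamma^2<\kappa$, and $\gamma$ stays away from 1. We adjust $G$ so that it satisfies (3).

First multiply $G$ on its two planes by $\beta=\min(1,2/\gamma)$, leaving it equal to the identity elsewhere. Lemma 8(i) still applies. The spectrum now lies in
$$[\beta/\gamma,\beta\gamma]\subset[1/\kappa,2],$$
and 1 stays away from both endpoints of the first interval.

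Let $\omega=(\kappa\delta)^{-1/4}\to\infty$. Call $t(s)$ a *tail* node if $s>\omega K\sqrt\delta$, and a *head* node otherwise. By (8) and (C2), the tail has mass $o(A)$. Head nodes have $1-t_i=O(\omega^2\delta)=o(1/\kappa)$, so eventually $t_i/(1-t_i)>\kappa$ for all of them.

Split each class according to the sign of $\sigma_id_i$. By (C1), the four groups have masses $(1\pm a/\chi_\infty)A/4+o(A)$, all of order $A$. The restrictions of $z$ to these groups form an orthogonal basis of the two planes. Let $\Pi$ project orthogonally onto their span, and let $J$ be the inclusion of the tail coordinates. Then $\|\Pi J\|=o(1)$.

With $V=(I-\Pi)J$, add to $G$ the matrix
$$\Xi=-V(V^\top V)^{-1}\,J^\top(G-I)J\,(V^\top V)^{-1}V^\top .$$
It commutes with $S$ and vanishes on the two planes. It has norm $o(1)$, because $G-I=\Pi(G-I)\Pi$ and $\|G-I\|\le1$. The new $G$ therefore keeps the same spectral interval and still satisfies Lemma 8(i). In addition, $J^\top(G-I)J=0$.

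Let $v_h$ be the head part of a vector $v$. If $v_h\ne0$, then
$$(v^\top(G-I)v)^2\le4\|v\|^2\|v_h\|^2<4\,(v^\top Gv)\sum_i\frac{t_iv_i^2}{1-t_i}.$$
If $v_h=0$ and $v\ne0$, the left side vanishes and the right side is positive. So (3) holds. Proposition 1(b) gives a realization with unit diagonal and $\kappa(H)\le\kappa$, which proves (c). ∎

## Appendix C. Proofs of the remaining results

**Proof of Proposition 6.** Let
$$q_0(t)=b\,t(1-t)\prod_{j=1}^{K-2}\left(t-\frac{j\rho}{K-1}\right).$$
Choose $b$ so large that $|q_0|>2$ at the points $(j+\frac12)\rho/(K-1)$, $0\le j\le K-2$. For $\lambda\ge2$, put $q=q_0+t/\lambda$, so that $\lambda q\in\mathcal P_K$.

Then $|q|>3/2$ at those points, while $|q|<1/2$ at the points $j\rho/(K-1)$, $0\le j\le K-2$. Each of the $2K-3\ge K+1$ intervals between consecutive points contains a solution of $|q|=1$. Choose $K+1$ such solutions, from different intervals, as nodes. The polynomials $q$ are Lipschitz on $[0,\rho]$ uniformly in $\lambda$, so the nodes are separated uniformly in $\lambda$.

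Lagrange interpolation now gives weights that satisfy (11) and are bounded uniformly in $\lambda$. Discard zero weights and set $\sigma_i=q(t_i)$. As before, each class has signed sum $1/(2\lambda)$, so the cosines are at least a constant times $1/\lambda$.

Lemma 8 and Proposition 1(c) give an orbit with factor $\lambda$, in dimension at most $2K+2$, with $\kappa(H)\le C\lambda^2$ for some $C=C(K,\rho)$. Take $\lambda=\sqrt{\kappa/C}$. ∎

**Proof of Corollary 3.** We have $\sqrt\kappa\,\zeta^K=\zeta^{K-K_*}$. If $K\ge K_*+\eta$, Proposition 2(a) bounds $R_K$ by $(1+1/K_*)(1+1/\kappa)\zeta^\eta$, which is below 1 for large $\kappa$.

Since $\zeta^{-\eta}>1$, Proposition 2(b) gives $K_0=K_0(\rho,\eta)$ such that $R_K>1$ whenever $K_0\le K\le K_*-\eta$. Proposition 6 covers the finitely many $K$ with $4\le K<K_0$. ∎

**Proof of Proposition 4.** We show that the check accepts every extrapolation on the orbits of Section B.3. These are realized with $W^\top HW=I$. By (7),
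$$\|x_{n+1}\|_H=\lambda\|x_n\|_H,\qquad\frac{\|T^Kx_n\|_H^2}{\|x_n\|_H^2}=\frac{\sum_ie_it_i^{2K}}{\sum_ie_i},\qquad e_i=\frac{|d_i|\,t_i^2}{(1-t_i)^2}.$$

Fix $\rho''\in(\rho',\rho)$. Property (C2) holds in all three cases, and $|w_i|$ decreases for $i\ge1$. So the nodes above $\rho''$ carry a share of the mass that is bounded away from zero. Their share of $\sum e_i$ is at least as large, since $t/(1-t)$ is increasing.

Hence $\|T^Kx_n\|_H\ge c(\rho'')^K\|x_n\|_H$ for some $c>0$. On the other hand, $\lambda\le(1+o(1))(\rho')^K$. For large $K$, the extrapolated point therefore has the smaller objective value in every cycle. ∎

**Proof of Proposition 5.** The upper bound is a form of Wielandt's inequality on angles. It is trivial if $a=1$, so assume $a<1$.

Let $y$ be the $H$-orthogonal projection of $r_0$ onto $\{P(T)r_0:\deg P<k,\ P(1)=0\}$, and let $\theta$ be the $H$-angle between $r_0$ and $y$. The Chebyshev bound $\sin\theta\le2\zeta^{k-1}/(1+\zeta^{2(k-1)})$ gives $\tan(\theta/2)\le\zeta^{k-1}$.

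After normalization in the $H$-norm, the two vectors are $u\pm v$ with $\|v\|_H=\tan(\theta/2)\|u\|_H$. Thus $\|v\|\le a\|u\|$. Their Euclidean angle is acute, with tangent at most
$$\frac{2\|u\|\|v\|}{\|u\|^2-\|v\|^2}\le\frac{2a}{1-a^2}.$$
Its sine is at most $2a/(1+a^2)$. Subtracting the best multiple of $y$ from $r_0$ gives the upper bound.

For the lower bound, take as nodes the $k$ Chebyshev extreme points of $[\rho_0,\rho]$, with $\rho_0>0$. Let $w_i$ be their Lagrange weights at 1. Put $r_i=\sqrt{|w_i|}$, $y_i=w_i/r_i$ and $A_0=\sum|w_i|$. The residuals attainable from $r$ form the hyperplane $y^\top v=1$, on which the least $G$-norm is $1/\|y\|_{G^{-1}}$.

In a suitable orthonormal basis of their plane,
$$r=\sqrt{A_0}\,(\cos\phi,\sin\phi),\qquad y=\sqrt{A_0}\,(\sin\phi,\cos\phi),$$
where $\sin2\phi=1/A_0$ and $\phi<\pi/4$. As $\rho_0\to0$, we have $\tan\phi\to\zeta^{k-1}$. Take $G=\operatorname{diag}(1/\gamma,\gamma)$ on this plane and the identity on its complement. The relative residual is
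$$\frac1{\|y\|_{G^{-1}}\|r\|_G}=\frac{2\gamma\tan\phi}{1+\gamma^2\tan^2\phi}.$$
For $1\le\gamma<\sqrt\kappa$, Proposition 1(a) realizes this example with $\kappa(H)\le\kappa$. Let $\rho_0\to0$ and $\gamma\uparrow\min(\sqrt\kappa,\zeta^{1-k})$. ∎
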